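# THE COMPLEXITY OF QUANTIZED COMPONENT ANALYSIS FROM INCOMPLETE CONSTELLATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear mixture of $n$ components with $M$ equally spaced levels takes at most $M^n$ values, which form its constellation. We study the cost of recovering the components when at least $M^{n-t}$ of these points are observed, for fixed $M$, any number of sensors and no statistical model. Call a basis separated if distinct source differences have distinct images. All decompositions with a separated basis can be listed in time $2^{O(n(1+t))}$ times a polynomial in the input size. This is polynomial time for any constant fraction of the constellation, and the order of the exponent is optimal for listing. Noise below $1/(8Mn^2)$ times the separation is tolerated. If the basis is only injective on the source vectors, the Exponential Time Hypothesis excludes time $2^{o(n^2)}$, even with no noise and a fraction $1-o(1)$ of the constellation observed. This matches exhaustive search.

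*Index Terms*— quantized components, matrix factorization, blind source separation, incomplete data, computational complexity

## 1. INTRODUCTION

When several digital transmitters share a receiver, the received signal is a linear mixture of sources with finitely many levels. The same model describes measurements that depend on a few discrete attributes. With $n$ sources and $M$ levels the mixture takes at most $M^n$ values. The geometry of this constellation can reveal the sources even when they are dependent and there is only one sensor.

Diamantaras, Papadimitriou and Goulianas [1] posed this task as a matrix factorization problem. Writing $L$ for the number of distinct observations, they singled out the range $n<L\le M^n$. They solved the noiseless case $L=M^n$ under a separation condition, by showing that the basis vectors are the most frequent differences of the data. That rule fails when points are missing. If binary sources obey one parity check on all coordinates, half of the constellation is visible and no basis vector is a difference at all.

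We treat incomplete constellations with an arbitrary set of missing points. For fixed $M$, and up to factors polynomial in the input size, the results are as follows.

- **Separated bases.** If $L\ge M^{n-t}$, all decompositions can be listed in time $2^{O(n(1+t))}$, also under small bounded noise (Theorem 1). The order of the exponent is optimal for listing (Proposition 2).
- **Injective bases.** Under the Exponential Time Hypothesis (ETH), no algorithm finds a decomposition in time $2^{o(n^2)}$, even if $L=(1-o(1))M^n$ (Theorem 2). Time $2^{O(n^2)}$ always suffices for noiseless data.
- **One decomposition with a separated basis.** Under ETH, for regularly growing $t\gg\log n$, asking for one solution instead of all saves at most a factor $O(\log n)$ in the exponent (Theorem 3).

For a complete constellation the separation condition is unnecessary (Proposition 1). For any fixed fraction below one, and assuming ETH, it makes the difference between polynomial and quasi-polynomial time.

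### 1.1. Relation to prior work

Early finite-alphabet methods alternate between estimating the basis and the symbols [2]. For one sensor, Diamantaras and Chassioti [3] recover the weights from the ordered observations. Behr and Munk [4] extend that recursion to general alphabets, provided that particular extreme source vectors occur. They also characterize identifiability through assignments of source vectors to $n$ observations, which is the idea of the exhaustive search below. Their later work [5] gives minimax rates under noise for fixed $n$.

For binary components and data of full rank, which requires at least $n$ sensors, Slawski, Hein and Lutsik [6] obtain time $2^n$ times a polynomial. Kueng and Tropp [7] reach polynomial time under an additional Schur independence condition. Theorem 2 shows that, under ETH, neither running time extends to all rank-deficient data. Lattice methods for the hidden subset sum problem [8, 9] handle one sensor, but rely on random sources and random weights of large bit length.

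Collins, Kempe, Saia and Young [10] proved that covering given integers by the subset sums of $n$ integers is NP-complete. This does not exclude time polynomial in the constellation size, which is the scale of the algorithm in [1]. To our knowledge, neither an algorithm at that scale for arbitrary dense observations nor a lower bound excluding one was known.

Our counting step extends Theorem 1 of [1]. We also use an entropy potential in the style of regularity lemmas, and barycentric spanners [11]. The reductions borrow the ideas of grouping variables [12] and of routing constraints through a sparse network [13, 14].

## 2. PROBLEM FORMULATION

Fix $M\ge2$, and put $q=M-1$ and $\mathcal A=\{0,\dots,q\}$. Implied constants may depend on $M$. The norm $\|\cdot\|$ is the maximum norm, $e_i$ is a unit vector, and $\mathbf 1$ is the all-ones vector.

Let $X$ have columns $x(1),\dots,x(K)\in\mathbb Q^m$, and let $\varepsilon\ge0$ be rational. We write $|X|$ for the bit length of the input. An *$\varepsilon$-factorization* consists of a basis $C\in\mathbb R^{m\times n}$, an offset $b\in\mathbb R^m$ and a source matrix $S$ with columns $s(k)\in\mathcal A^n$, such that

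$$\|x(k)-Cs(k)-b\|\le\varepsilon,\qquad k=1,\dots,K. \tag{1}$$

It is *exact* if $\varepsilon=0$. Two source matrices are *equivalent* if they differ by permuting rows and replacing some rows $s$ by $q\mathbf 1-s$. Given $S$, finding $C$ and $b$ is a linear program.

**Definition 1** *The basis $C$ is* injective *if $s\mapsto Cs$ is one-to-one on $\mathcal A^n$. Its* separation *is*

$$\Delta(C)=\min\{\|Cv\|: v\in\mathbb Z^n,\ 0<\|v\|\le 2q\}.$$

*It is* separated *if $\Delta(C)>0$. An $\varepsilon$-factorization is* admissible *if $\Delta(C)>8Mn^2\varepsilon$.*

Being separated is condition (6) of [1]. Almost every basis is separated, even for $m=1$.

Scan the columns of $X$, keeping each one that is farther than $2\varepsilon$ from those already kept. Call the resulting set $U$ and put $L=|U|$. For $\varepsilon=0$ these are the distinct columns. In an admissible factorization, two columns are within $2\varepsilon$ exactly when they have the same source vector. Thus $U$ contains one point for each source vector that occurs.

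**Quantized Matrix Factorization:** given $X$, $n$ and $\varepsilon$, find one $\varepsilon$-factorization, or list the source matrices of all admissible ones up to equivalence.

We may assume $L\le M^n$, since otherwise there is no solution. The following baselines are essentially contained in [3, 4].

**Proposition 1** *An exact factorization, if one exists, can be found in time $2^{O(n^2)}|X|^{O(1)}$. If $L=M^n$, polynomial time suffices.*

PROOF. Guess at most $n+1$ points of $U$ whose source vectors form an affine basis of those that occur, and guess these vectors. There are $2^{O(n^2)}$ choices. Each choice determines $s\mapsto Cs+b$ on an affine subspace. Test whether the images of the points of $\mathcal A^n$ in that subspace cover $U$.

If $L=M^n$, the basis is injective. Order $\mathbb R^m$ lexicographically. Up to equivalence, the columns of $C$ satisfy $0<c_1<\dots<c_n$. Then $b$ is the least point of $U$, and $b+c_{j+1}$ is the least point outside $b+\mathcal Ac_1+\dots+\mathcal Ac_j$. ■

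## 3. ANALYSIS

### 3.1. The structure of a dense set of source vectors

Let $A\subseteq\mathcal A^n$ have $L\ge1$ elements, and let $\mu$ be the uniform probability measure on $A$. We show that difference counting works again once a few coordinates are set aside.

**Definition 2** *For $J\subseteq\{1,\dots,n\}$, a* $J$-fiber *is a maximal subset of $A$ whose elements agree outside $J$. The* corner *$\hat s$ of $s\in A$ is the coordinatewise minimum of its fiber. The space $V_J\subseteq\mathbb R^J$ is spanned by the differences of points in a common fiber.*

*For $i\notin J$, an* $i$-line *is a $(J\cup\{i\})$-fiber $\ell$. It splits into sets $F_0,\dots,F_q$ according to the value of $s_i$, each a $J$-fiber or empty. The line is* straight *if the corners of these $J$-fibers agree on $J$.*

Let $\beta_i$ be the total measure of the $i$-lines that are not straight, and put

$$\theta_i=\sum_{\ell}\sum_{a=0}^{q}\Big|\mu(F_a)-\frac{\mu(\ell)}M\Big|.$$

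**Lemma 1** *There is a set $J$ with $|J|\le256M^8\ln(M^n/L)$ such that every $i\notin J$ satisfies*

$$\theta_i\le\frac1{32M},\qquad \beta_i\le\frac3{32M},\qquad \dim V_{J\cup\{i\}}=\dim V_J+1. \tag{2}$$

PROOF. Let $s$ have law $\mu$, and let $H$ denote entropy in nats. Define

$$\phi_1=(n-|J|)\ln M-H(s_{J^c}),\qquad \phi_2=\mathbb E\sum_{j\in J}\hat s_j,\qquad \phi_3=|J|-\dim V_J .$$

All three are nonnegative. Choose $J$ to minimize

$$\Phi(J)=|J|+256M^8\phi_1+16M^2\phi_2+2\phi_3 .$$

Then $|J|\le\Phi(\emptyset)=256M^8\ln(M^n/L)$. Fix $i\notin J$, and let $\delta_1,\delta_2,\delta_3$ be the changes in $\phi_1,\phi_2,\phi_3$ when $i$ is added to $J$.

The number $-\delta_1$ is the average, over the $i$-lines, of the relative entropy of $s_i$ with respect to the uniform law. The inequalities of Pinsker and Jensen give $\delta_1\le-\theta_i^2/2$.

In $\phi_2$, the new coordinate contributes at most $q$, and only on lines with $F_0=\emptyset$. These lines have total measure at most $M\theta_i$. The old coordinates of a corner cannot increase. On each line that is not straight, one of them decreases by at least $1$ throughout some $F_a$. Choosing one such $F_a$ per line gives total measure at least $\beta_i/M-\theta_i$. Hence

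$$\delta_2\le(qM+1)\theta_i-\beta_i/M\le M^2\theta_i-\beta_i/M .$$

With $\xi=16M^4\theta_i$, minimality gives

$$0\le 1+\xi-\xi^2/2-16M\beta_i+2\delta_3. \tag{3}$$

Since $V_J\subseteq V_{J\cup\{i\}}$, we have $\delta_3\le1$. So (3) forces $\xi<4$, which proves the bound on $\theta_i$.

Some line contains two fibers, since otherwise $\theta_i=2q/M\ge1$. Thus $V_{J\cup\{i\}}\ne V_J$, and the integer $\delta_3$ is at most $0$. As $1+\xi-\xi^2/2\le3/2$, inequality (3) now gives $\delta_3=0$ and $16M\beta_i\le3/2$. ■

Fix such a $J$. An ordered pair of $J$-fibers $(F,F')$ has *weight* $\min(\mu(F),\mu(F'))$. Its *direction* is $(s'-s)_{J^c}$, where $s\in F$ and $s'\in F'$. Put

$$\tau=\frac qM-\frac1{4M}.$$

**Lemma 2** *Let $i\notin J$.*

*(a) The pairs $(F_a,F_{a+1})$ in straight $i$-lines have total weight greater than $\tau$.*

*(b) The pairs of direction $e_i$ have total weight less than $2\tau$, and likewise for $-e_i$.*

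*(c) For each $d$ with $\sum_j|d_j|\ge2$, the pairs of direction $d$ have total weight less than $\tau$.*

PROOF. The weight in (a) is at least $(q/M)(1-\beta_i)-2\theta_i$, which exceeds $\tau$ by (2).

A fiber begins at most one pair of direction $d$. The total weight of such pairs is therefore at most the probability that $s_{J^c}+d\in\mathcal A^{J^c}$.

Replacing $s_i$ by an independent uniform symbol changes the law of $s_{J^c}$ by $\theta_i$ in $\ell_1$ distance. So the law of any one or two coordinates outside $J$ is within $1/(16M)$ of uniform. In case (b), the probability is at most $q/M+1/(16M)<2\tau$.

In case (c), either two entries of $d$ are nonzero or one has modulus at least $2$. Since $(M-2)/M\le q^2/M^2$, the probability is at most $q^2/M^2+1/(16M)$. This is less than $\tau$, because $q/M-q^2/M^2\ge1/(2M)$. ■

### 3.2. Recovery with a separated basis

To apply Lemma 2 we must recognize fibers and directions from the data. It will be enough to know $C$ approximately on the small space $V_J$.

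Every finite set $W$ of vectors contains a *spanner*: a basis of its span in which all elements of $W$ have coefficients in $[-1,1]$. Indeed, a basis of maximal volume has this property by Cramer's rule [11].

**Definition 3** *Put $\gamma=2Mn\varepsilon$. A* frame *is a list of pairs $(v_l,z_l)\in\mathbb Z^n\times\mathbb Q^m$ with linearly independent $v_l$. A vector $z$* matches *$w\in\mathbb Z^n$ if*

$$w=\sum_l\lambda_lv_l\ \text{ with all }|\lambda_l|\le1,\qquad \Big\|z-\sum_l\lambda_lz_l\Big\|\le(n+1)\gamma .$$

*The frame is* correct for $W$ *if the $v_l$ form a spanner of $W$ and $\|z_l-Cv_l\|\le\gamma$ for all $l$.*

**Lemma 3** *Suppose that $\Delta(C)>8Mn^2\varepsilon$ and that the frame is correct for $W$. Let $\|z-Cw^*\|\le\gamma$ with $w^*\in\mathbb Z^n$.*

*(a) If $w^*\in W$, then $z$ matches $w^*$.*

*(b) If $z$ matches $w$ and $\|w-w^*\|\le2q$, then $w=w^*$.*

PROOF. If all $|\lambda_l|\le1$, then $\|\sum_l\lambda_l(z_l-Cv_l)\|\le n\gamma$. This gives (a). In (b) it gives $\|C(w-w^*)\|\le(2n+2)\gamma\le8Mn^2\varepsilon<\Delta(C)$. ■

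**Theorem 1** *There is a deterministic algorithm that outputs a list of $\varepsilon$-factorizations of $X$ containing, up to equivalence, the source matrix of every admissible $\varepsilon$-factorization. If $L\ge M^{n-t}$ with $t\ge0$, its running time is*

$$2^{O(n(1+t))}\,|X|^{O(1)} .$$

*In particular, for each fixed $\delta>0$, it runs in polynomial time on inputs with $L\ge\delta M^n$.*

PROOF. The algorithm tries all values of two guesses. Fix an admissible factorization. We describe guesses that produce its source matrix.

Write $s(y)$ for the source vector of $y\in U$, and let $A=s(U)$. Take $J$ from Lemma 1. Up to equivalence $J=\{1,\dots,\kappa\}$, where $\kappa=O(t)$.

*First guess.* Let $W=V_J\cap(A-A-A+A)$. This set contains every difference within a fiber. Guess $\kappa$, a spanner $(v_l)$ of $W$, and for each $l$ four points of $U$ whose source vectors, with signs $+,-,-,+$, sum to $v_l$. Let $z_l$ be the same signed sum of the points. Its error is at most $4\varepsilon\le\gamma$, so the frame is correct for $W$.

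*Finding the fibers.* For $y,y'\in U$, test whether $y-y'$ matches some $w$ with $\|w\|\le q$. By Lemma 3, this happens exactly when $s(y)$ and $s(y')$ lie in one fiber, and then $w=s(y)-s(y')$. We obtain the partition of $U$ into fibers, and hence their measures. Taking the coordinatewise maximum of $w$ over $y'$ in the fiber of $y$ gives

$$o(y)=s(y)-\widehat{s(y)} .$$

*Comparing directions.* Call two ordered pairs $(y,y')$ and $(x,x')$ of points of $U$ *parallel* if

$$z=y'-y-x'+x\quad\text{matches}\quad w=o(y')-o(y)-o(x')+o(x). \tag{4}$$

Put $w^*=s(y')-s(y)-s(x')+s(x)$, so that $\|z-Cw^*\|\le\gamma$. The vector $w^*-w$ is the same signed sum of four corners. Corners lie in $\mathcal A^n$, so $\|w^*-w\|\le2q$. For parallel pairs, Lemma 3(b) gives $w^*=w\in\mathbb R^J$. Thus parallel pairs have the same direction.

Conversely, suppose that each pair goes from a fiber to the next one in a straight $i$-line, with the same $i$ for both. Both corner differences then equal $e_i$, so $w=w^*$. This vector lies in $V_{J\cup\{i\}}$ and its $i$th coordinate is zero. The vectors with these two properties form a proper subspace of $V_{J\cup\{i\}}$ that contains $V_J$. By (2), that subspace is $V_J$. Hence $w^*\in W$, and the pairs are parallel by Lemma 3(a).

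*Counting.* For $y,y'$ in different fibers, let $\mathcal N(y,y')$ be the set of ordered fiber pairs containing a pair parallel to $(y,y')$. Call $(y,y')$ *heavy* if $\mathcal N(y,y')$ has total weight greater than $\tau$. The reverse of a heavy pair is heavy.

By Lemma 2(c), each heavy pair has direction $\pm e_i$ for some $i\notin J$. By Lemma 2(a), every $i\notin J$ occurs. By Lemma 2(b), two heavy pairs have the same direction exactly when their sets $\mathcal N$ intersect.

Choose a maximal family of heavy pairs for which the sets $\mathcal N(y,y')\cup\mathcal N(y',y)$ are disjoint. It contains exactly one pair for each $i\notin J$. Number these pairs $(y_i,y_i')$, $i=\kappa+1,\dots,n$. After permuting and reflecting the source coordinates outside $J$, we have

$$d_i:=s(y_i')-s(y_i)\in e_i+\mathbb Z^J .$$

*Second guess.* Guess the first $\kappa$ entries of every $d_i$, and the source vector $s^0$ of a fixed point $y^0\in U$. For $a\in\mathcal A^n$ and $y\in U$, put

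$$\rho(a)=a-s^0-\sum_{i>\kappa}(a_i-s_i^0)d_i,\qquad r(y,a)=y-y^0-\sum_{i>\kappa}(a_i-s_i^0)(y_i'-y_i). \tag{5}$$

Then $\rho(a)\in\mathbb Z^J$, and

$$\big\|r(y,a)-C\big(\rho(a)+s(y)-a\big)\big\|\le2\varepsilon(1+nq)\le\gamma .$$

Guess also at most $\kappa$ points $y^l$, with their source vectors $s^l$, such that the $\rho(s^l)$ form a spanner of $\rho(A)$. The frame $(\rho(s^l),r(y^l,s^l))$ is correct for $\rho(A)$. By Lemma 3, in this frame $r(y,a)$ matches $\rho(a)$ if and only if $a=s(y)$. This labels $U$, and hence every column of $X$.

*Running time.* The first guess has at most $\big((4q+1)^\kappa L^4\big)^\kappa$ values, and the second at most $(2q+1)^{\kappa n}M^n(LM^n)^\kappa$, apart from factors polynomial in $n$. The product is $2^{O(n(1+t))}$. Each branch takes time $2^{O(n)}|X|^{O(1)}$. We abandon a branch if a step is undefined, and output its source matrix only if the linear program (1) is feasible. Finally, if $L\ge\delta M^n$, then we may take $t=\log_M(1/\delta)$, and $2^n\le|X|/\delta$. ■

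The procedure is summarized below.

**Algorithm 1 (Extraction from an Incomplete Constellation)**

1. Form $U$. For every $\kappa\le\min\{n,256M^8\ln(M^n/L)\}$ and every first guess, perform Steps 2–5.
2. Match the differences of $U$ to obtain the fibers and the vectors $o(y)$.
3. Find the heavy pairs using (4), and select one for each direction up to sign.
4. For every second guess, label the points using (5).
5. Solve (1) for $C$ and $b$, and output every feasible result.

No listing algorithm can have an exponent of smaller order, because the list itself can be that long.

**Proposition 2** *For every integer $1\le t\le n/2$, some noiseless data set with $L\ge M^{n-t}$ has at least $M^{nt/2}$ inequivalent source matrices with separated bases.*

PROOF. In $\mathbb R^t\times\mathbb R^{n-t}$, take the points of $\{0\}\times\mathcal A^{n-t}$ and the points $(e_j,0)$, $j\le t$. For any $g_1,\dots,g_t\in\mathcal A^{n-t}$, the vectors $(e_j,-g_j)$ and $(0,e_i)$ are linearly independent, so they form a separated basis. The point $(0,a)$ has source vector $(0,a)$, and $(e_j,0)$ has source vector $(e_j,g_j)$. The columns $(0,a)$ force any equivalence to fix the last $n-t$ rows. Hence the $M^{t(n-t)}$ choices are inequivalent. ■

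### 3.3. Tools for the lower bounds

ETH states that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$. We reduce from the following problem.

**Problem (P).** There are $3N$ positions, divided into $N$ triples, and a permutation $\sigma$ of the positions. Is there a $\sigma$-invariant assignment of bits with exactly one $1$ in each triple?

This is positive 1-in-3-SAT, where each cycle of $\sigma$ lists the occurrences of one variable. By the sparsification lemma [15] and the linear-size reduction of [16], ETH excludes time $2^{o(N)}$ for (P). We may increase $N$ by adding triples on which $\sigma$ is the identity.

The next lemma controls all factorizations of the data sets that we build.

**Lemma 4** *Let $Q=C_0\mathcal A^{n_0}\subset\mathbb R^d$ with $C_0$ injective. For $a\in\mathcal A^p$, let $Y_a\subset\mathbb R^d$ be finite. Assume that $Y_0=Q$ and that the indices with $Y_a\ne\emptyset$ span $\mathbb R^p$. Then*

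$$U=\{(a,y):a\in\mathcal A^p,\ y\in Y_a\}$$

*has an exact factorization with $n=n_0+p$ components if and only if there are $g_1,\dots,g_p\in\mathbb R^d$ with*

$$Y_a+\sum_ja_jg_j\subseteq Q\qquad\text{for all }a. \tag{6}$$

*In that case the vectors $(e_j,-g_j)$ and $(0,c)$, for the columns $c$ of $C_0$, form a basis with offset $0$. This basis is injective, and it is separated if $C_0$ is.*

PROOF. Given (6), the stated basis represents $U$. In a linear relation among its vectors, the first $p$ coordinates force the coefficients of the $(e_j,-g_j)$ to vanish. So it inherits injectivity and separation from $C_0$.

Conversely, let $(f_1,f_2):\mathbb R^n\to\mathbb R^p\times\mathbb R^d$ be an affine map whose image of $\mathcal A^n$ contains $U$. The image of $f_1$ contains $0$ and a spanning set, so $f_1$ is onto. Its linear part is therefore invertible on some $p$ coordinates $s''$. Let $s'$ denote the other $n_0$ coordinates. Solving for $s''$ in terms of $s'$ and $f_1(s)$ gives

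$$f_2(s)=\varphi(s')-Gf_1(s),$$

with $\varphi$ affine and $G$ linear. Thus $Y_a+Ga\subseteq\varphi(\mathcal A^{n_0})$ for every $a$. The right side has at most $M^{n_0}=|Q|$ points and contains $Y_0=Q$. It therefore equals $Q$, and the columns of $G$ satisfy (6). ■

**Lemma 5 (One sensor)** *Let $U\subset\mathbb Z^m$ have entries of modulus at most $h$, where $h\ge1$ is an integer. Put*

$$\Omega=(n+2)!\,M^{n+1}h+1,\qquad \psi(x)=\sum_{l=1}^m x_l\Omega^{m-l}.$$

*Then $\psi$ is one-to-one on $U$, and $\psi(U)$ has an exact factorization with $n$ components if and only if $U$ does. For integer bases with entries of modulus at most $h$, the map $\psi$ preserves being injective and being separated.*

PROOF. The map $\psi$ does not vanish on a nonzero integer vector of norm below $\Omega$, since the last nonzero entry would be divisible by $\Omega$. This proves the first and last claims. By linearity, a factorization of $U$ gives one of $\psi(U)$.

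Conversely, let $S$ be a source matrix for $\psi(U)$, and append a row of ones to obtain $\tilde S$. By Cramer's rule, $\ker\tilde S$ is spanned by integer vectors $\lambda$ with at most $n+2$ nonzero entries, each of modulus at most $(n+1)!M^{n+1}$. Viewing $U$ as a matrix, we have $\psi(U\lambda)=0$ and $\|U\lambda\|<\Omega$. So $U\lambda=0$, and every row of $U$ lies in the row space of $\tilde S$. ■

### 3.4. Almost complete constellations with an injective basis

We first pack an instance of (P) into $O(\sqrt N)$ short vectors with large entries.

**Lemma 6** *Given an instance of (P) with $N=\nu^4$, put $k=18\nu+1$ and $P=18\nu2^\nu$. In time $2^{O(\nu^2)}$ one can construct*

- *nonempty sets $R_1,\dots,R_p\subseteq\{-P,\dots,P\}^k$, with $p\le5\nu^2$, whose elements have coordinate sum zero, and*
- *a set of* links *$(j,j',i)$ with $j\ne j'$,*

*such that the instance is satisfiable if and only if there are $z_j\in R_j$ with $z_{j,i}+z_{j',i}=0$ for every link.*

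PROOF. Divide the triples into $\nu^2$ *blocks* of $\nu^2$ triples, and the blocks into $\nu$ *districts* of $\nu$ blocks. Classify the arcs $(v,\sigma(v))$ by the ordered pair of districts of their ends. Cut each class into *batches* of $\nu^2$ arcs, the last possibly smaller.

There are at most $4\nu^2$ batches. A district meets at most $6\nu^3$ arcs, which fill at most $2\nu$ classes, so it meets at most $8\nu$ batches.

The *scope* of a batch is the set of ends of its arcs. It has at most $2\nu^2$ positions and meets at most $2\nu$ blocks. Cut the intersection of each scope with each block into *words* of $\nu$ positions, the last possibly smaller. Each word belongs to one batch and one block.

A batch has at most $2\nu+2\nu$ words. Each position lies in at most two scopes, so a block has at most $6\nu+8\nu$ words. We can therefore color the words greedily with $18\nu$ colors so that words of one block, or of one batch, have distinct colors.

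There is one set $R_j$ for each block and each batch. For a block, take every assignment to its positions that satisfies its triples. Record in coordinate $i$ the binary number on its word of color $i$, or $0$ if it has no such word. For a batch, take every assignment to its scope that is constant on each of its arcs, and record the negatives of these numbers. In both cases, choose the last coordinate to make the sum zero.

Each word links its block and its batch at its color. The links say exactly that the batch assignments agree with the block assignments. ■

**Theorem 2** *Assume ETH and fix $M\ge2$. There is $c>0$ such that no algorithm running in time $2^{o(n^2)}|X|^{O(1)}$ distinguishes the following cases, even for integer data with $m=1$ and $L\ge(1-2^{-c\sqrt n})M^n$:*

- *$X$ has an exact factorization with $n$ components and an injective basis;*
- *$X$ has no exact factorization with $n$ components.*

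PROOF. Pad an instance of (P) to $N=\nu^4$ and apply Lemma 6. Put $D=MpP$. Let $T=M^{B-1}$ be the least power of $M$ with $T\ge2^{\nu+1}kD$, so that $B=\Theta(\nu)$. Define

$$Q=\Big\{(w,u)\in\mathbb Z\times\mathbb Z^k:\ 0\le u_i<MT\ \text{ for all } i,\quad 0\le w-\sum_i\lfloor u_i/T\rfloor<MT\Big\}. \tag{7}$$

Let $e_0$ be the unit vector of the coordinate $w$. Expansion in base $M$ shows that $Q=C_0\mathcal A^{n_0}$, with $n_0=(k+1)B$, for the injective basis consisting of

$$M^le_0\ \ (0\le l<B),\qquad M^le_i\ \ (0\le l<B-1),\qquad Te_i+e_0,$$

where $i=1,\dots,k$.

For $a\in\mathcal A^p$, define $Z_a\subseteq\{-D,\dots,D\}^k$ as follows. Put $Z_0=\{0\}$ and $Z_{e_j}=R_j$. For $j\ne j'$, let $Z_{e_j+e_{j'}}$ consist of the vectors that vanish at every coordinate linking $j$ and $j'$. For all other $a$, take the whole box. Set

$$Y_a=\{y\in\mathbb Z^{1+k}:\ y+(0,z)\in Q\ \text{ for all }z\in Z_a\}.$$

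Then $Y_0=Q$. Form $U$ as in Lemma 4, with $n=n_0+p=\Theta(\nu^2)$.

*Almost all points are present.* Each $Y_a$ contains all integer points with $D\le u_i<MT-D$ and $kq\le w<MT$. Hence

$$\frac{|Y_a|}{|Q|}\ge1-\frac{2kD+kq}{MT}\ge1-2^{-\nu}.$$

So Lemma 4 applies, and $L\ge(1-2^{-c\sqrt n})M^n$ for a constant $c>0$.

*A solution of (P) gives (6).* Take the $z_j$ of Lemma 6. Then $\sum_ja_jz_j\in Z_a$ for all $a$, so $g_j=(0,z_j)$ works.

*Condition (6) gives a solution of (P).* Fix $a$, and write $\sum_ja_jg_j=(\omega,\zeta)$. Suppose that $Z_a$ lies in an integer box $\prod_i[\alpha_i^-,\alpha_i^+]\subseteq[-D,D]^k$. Since $2D<T$, the set $Y_a$ contains

$$y^-=(0,-\alpha^-),\qquad y^+=\big(kq+MT-1,\ (MT-1)\mathbf 1-\alpha^+\big).$$

Indeed, after adding any $(0,z)$ with $z$ in the box, the floors in (7) are all $0$ for $y^-$ and all $q$ for $y^+$.

Both $y^\pm+(\omega,\zeta)$ lie in $Q$. The bounds on $u$ show that $\zeta$ is an integer point of the box. The bounds on $w$ then give $\omega\ge0$ and $\omega\le0$.

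Taking $a=e_j$, we find that $g_j=(0,\zeta_j)$ with $\zeta_j$ integral and $\|\zeta_j\|\le P$. Taking $a=e_j+e_{j'}$, we find that every link holds. It remains to prove that $\zeta_j\in R_j$.

Suppose that no $z\in R_j$ satisfies $z\ge\zeta_j$ coordinatewise. Consider $y=(k-1,\ T\mathbf 1-\zeta_j)$. For $z\in R_j$, the sum of floors at $y+(0,z)$ counts the indices with $z_i\ge\zeta_{j,i}$. This count is at most $k-1$, so $y\in Y_{e_j}$. But $y+g_j=(k-1,T\mathbf 1)\notin Q$, a contradiction.

Suppose next that no $z\in R_j$ satisfies $z\le\zeta_j$. Consider $y=(MT,\ (T-1)\mathbf 1-\zeta_j)$. The sum of floors now counts the indices with $z_i>\zeta_{j,i}$. This count lies between $1$ and $k$, so $y\in Y_{e_j}$. But $y+g_j=(MT,(T-1)\mathbf 1)\notin Q$, again a contradiction.

Hence $z\le\zeta_j\le z'$ for some $z,z'\in R_j$. Both have coordinate sum zero, so $z=\zeta_j=z'$. By Lemma 6 the instance is satisfiable.

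Finally, apply Lemma 5 with $h=2^{O(\nu)}$. The whole construction takes time $2^{O(\nu^2)}$. The assumed algorithm would solve (P) in time $2^{o(\nu^4)}=2^{o(N)}$. ■

These instances have $|X|=2^{\Theta(n)}$. On them, Proposition 1 gives time $|X|^{O(\log|X|)}$, and ETH excludes time $|X|^{o(\log|X|)}$.

**Corollary 1** *Under ETH, neither of the following tasks can be done in time $2^{o(n^2)}|X|^{O(1)}$:*

*(a) fitting $n$ quantized components with squared error within any finite factor of the optimum;*

*(b) deciding whether given positive integers are subset sums of some $n$ positive integers, the problem of [10].*

PROOF. There are finitely many source matrices, so the optimum in (a) is attained. It is zero exactly when an exact factorization exists.

For (b), take $M=2$. Every nonzero point of $U$, and every vector of the basis in Lemma 4, has a positive first nonzero coordinate. Their images under $\psi$ are positive integers, and the offset is $0$. So a satisfiable instance gives a subset sum representation of $\psi(U)\setminus\{0\}$. Conversely, any such representation is an exact factorization of $\psi(U)$. ■

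### 3.5. Finding one decomposition with a separated basis

Proposition 2 relies on the length of the output. Most of the cost remains when one solution is enough. Call an integer function $t(n)\le n$ *regular* if it is computable in time polynomial in $n$, satisfies $t(n)\le t(n+1)\le t(n)+1$, and has $t(n)/\log n\to\infty$.

**Theorem 3** *Assume ETH, fix $M\ge2$, and let $t$ be regular. No algorithm running in time $2^{o(nt(n)/\log n)}|X|^{O(1)}$ distinguishes data having an exact factorization with a separated basis from data having no exact factorization. This holds even for integer data with $m=1$ and $L\ge M^{n-t(n)}$.*

PROOF. *A system of Boolean rows.* Let $k$ be a power of two, to be chosen below. Pad an instance of (P) to $k\lceil N/k\rceil$ triples. Arrange the positions in a table with $k$ columns, so that each group of three rows holds one triple per column. Add rows of free positions, fixed by $\sigma$, until the number of rows is a power of two. The triple conditions take the form $z+z'+z''=\mathbf 1$ for rows $z,z',z''\in\{0,1\}^k$.

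Give the rows and columns binary addresses. Let $\pi_1,\dots,\pi_4$ be the following permutations of the column addresses: the identity, the flip of the first bit, and the two cyclic rotations by one bit.

We use the theorem of Beneš [14]. Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations, each changing at most one prescribed bit, in the order $1,2,\dots,d,\dots,2,1$. The factors can be computed in time polynomial in $2^d$. Apply this to $\sigma$.

To carry out one factor, write each row as the sum of the part that stays and the part that moves. These are Boolean rows with prescribed zero entries.

- For a row bit, each new row is the staying part of that row plus the moving part of its partner.
- For a column bit, first rotate that bit into first place. Each new row is then its staying part plus the image of its moving part under $\pi_2$.

Consecutive factors use adjacent bits, so $O(d)$ rotations of the table suffice in total. At the end, undo the rotation and equate the final table with the initial one.

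Thus (P) is equivalent to a system of $O(\lceil N/k\rceil\log(N+k))$ Boolean rows and constraints. Each row has prescribed zero entries, and each constraint has one of the forms

$$z+z'+z''=\mathbf 1,\qquad z=z'+z'',\qquad z'=\pi_lz. \tag{8}$$

*The basis.* Let $e_i,f_i$, for $i\le k$, be the unit vectors of $\mathbb R^{2k}$, and put $\Lambda=2M$. The columns of $C_0$ are

$$e_i,\qquad f_i,\qquad c_i^l=\Lambda^l(e_i+f_{\pi_l(i)})\quad(l=1,\dots,4),$$

together with $n_0-6k$ unit vectors in additional coordinates.

Consider an integer relation among these columns with coefficients of modulus at most $2q<\Lambda$. Its $e_i$ coordinate has the form $\sum_{l=0}^4v_l\Lambda^l=0$, which forces all $v_l=0$. The remaining coefficients then vanish too. So $C_0$ is separated. Put $Y_0=Q=C_0\mathcal A^{n_0}$.

*Expressing the constraints.* Condition (6) can impose two kinds of requirement.

First, it can require $g_j$ to be a subset sum of a given set $I$ of columns. Put $0$ and $C_0(q\mathbf 1-\mathbf 1_I)$ into $Y_{e_j}$. The first point gives $g_j=C_0z$ with $z\in\mathcal A^{n_0}$. By separation, the second then requires $q\mathbf 1-\mathbf 1_I+z\in\mathcal A^{n_0}$. This is equivalent to $z\le\mathbf 1_I$.

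Second, it can require $\sum_{j\in E}g_j=y$ for a nonempty set $E$. Put all of $Q-y$ into $Y_{\mathbf 1_E}$, and note that no nonzero translate of $Q$ lies in $Q$. Equations $g+g'=0$ create negated copies of an unknown, and hence also ordinary copies. So a linear equation with boundedly many terms and bounded integer coefficients costs $O(1)$ extra unknowns.

Represent a Boolean row $z$ by $g=\sum_iz_ie_i$, required to be a subset sum of the permitted $e_i$. The first two forms in (8) are linear equations.

For the third form, let $g$ and $g'$ represent $z$ and $z'$. Introduce subset sums $\chi$ of the $f_i$, $\eta$ of the $c_i^l$, and $\eta'$ of the $c_i^1$, and require

$$\eta=\Lambda^l(g+\chi),\qquad \eta'=\Lambda(g'+\chi).$$

These equations are solvable exactly when $\chi=\sum_iz_if_{\pi_l(i)}=\sum_iz_i'f_i$, that is, when $z'=\pi_lz$.

Every unknown either has a subset sum requirement or is the negative of an earlier unknown. So the indices with $Y_a\ne\emptyset$ span $\mathbb R^p$. Lemmas 4 and 5 give one-sensor data with a separated factorization if the instance of (P) is satisfiable, and with no factorization otherwise. Here $p=O(\lceil N/k\rceil\log(N+k))$, independently of $n_0$.

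*Parameters.* Let $n\ge2$ be least with $nt(n)\ge c_1N\log n$, where $c_1$ is a large constant. By regularity, $nt(n)=O(N\log n)$, and so $n=o(N)$. Choose $k\in(n/24,n/12]$. Since $N\le n^2$,

$$p=O\big(t(n)/c_1+\log n\big)\le t(n)/2$$

for large $c_1$ and $N$. Take $n_0=n-p\ge6k$. Then $L\ge|Q|\ge M^{n-t(n)}$. The construction takes time $2^{O(n)}=2^{o(N)}$, so the assumed algorithm would solve (P) in time $2^{o(N)}$. ■

## 4. WORKED EXAMPLE

We follow one branch of Algorithm 1 for $M=2$, $n=4$, $m=1$ and $\varepsilon=0$. Take the separated basis $C=[1\ \ 3\ \ 9\ \ 27]$ with $b=0$, and suppose that exactly the source vectors of even weight occur. Then

$$U=\{0,4,10,12,28,30,36,40\}.$$

All differences are even, so none is a basis vector.

The set $J=\{1,2\}$ satisfies (2). A correct first frame is

$$v_1=(2,2,0,0),\quad z_1=4-0-0+4,\qquad v_2=(-2,2,0,0),\quad z_2=12-10-10+12 .$$

Matching gives four fibers, each of measure $1/4$.

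| Fiber | First two entries of $o(y)$ | Image of the corner |
|---|---|---|
| $\{0,4\}$ | $(0,0),\ (1,1)$ | $0$ |
| $\{10,12\}$ | $(1,0),\ (0,1)$ | $9$ |
| $\{28,30\}$ | $(1,0),\ (0,1)$ | $27$ |
| $\{36,40\}$ | $(0,0),\ (1,1)$ | $36$ |

The corners form a complete constellation of two components, although $9$ and $27$ were never observed. Each of the corner differences $\pm9$ and $\pm27$ has total weight $1/2$, above $\tau=3/8$. Each of $\pm18$ and $\pm36$ has total weight $1/4$. We may therefore select the heavy pairs $(0,10)$ and $(0,28)$. The correct second guess has $d_3=(1,0,1,0)$ and $d_4=(1,0,0,1)$, and it returns the true source vectors.

## 5. CONCLUSIONS

We have studied quantized matrix factorization for a fixed alphabet when an arbitrary part of the constellation is missing. For separated bases and $L\ge M^{n-t}$, with $0\le t\le n$, the worst-case time for listing all decompositions is $2^{\Theta(n(1+t))}$, up to factors polynomial in the input size. Any constant fraction of the constellation therefore allows polynomial time, including under noise below $\Delta(C)/(8Mn^2)$. For bases that are only injective, ETH makes the exponent $n^2$ of exhaustive search optimal, even when almost every point is observed.

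The constants in Theorem 1 are large, so the algorithm is not a practical method as it stands. Two questions remain open: whether the factor $n^2$ in the noise bound can be removed, and whether the factor $\log n$ between Theorems 1 and 3 can be closed when only one decomposition is required.

## 6. REFERENCES

[1] K. Diamantaras, T. Papadimitriou, and K. Goulianas, "Analyzing data into quantized components," in *Proc. IEEE ICASSP*, 2014.

[2] S. Talwar, M. Viberg, and A. Paulraj, "Blind separation of synchronous co-channel digital signals using an antenna array. Part I: Algorithms," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[3] K. I. Diamantaras and E. Chassioti, "Blind separation of n binary sources from one observation: A deterministic approach," in *Proc. ICA*, 2000.

[4] M. Behr and A. Munk, "Identifiability for blind source separation of multiple finite alphabet linear mixtures," *IEEE Trans. Information Theory*, vol. 63, 2017, arXiv:1505.05272.

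[5] M. Behr and A. Munk, "Minimax estimation in linear models with unknown design over finite alphabets," arXiv:1711.04145.

[6] M. Slawski, M. Hein, and P. Lutsik, "Matrix factorization with binary components," in *Advances in Neural Information Processing Systems*, 2013.

[7] R. Kueng and J. A. Tropp, "Binary component decomposition. Part II: The asymmetric case," preprint, 2019.

[8] P. Nguyen and J. Stern, "The hardness of the hidden subset sum problem and its cryptographic implications," in *Proc. CRYPTO*, 1999.

[9] J.-S. Coron and A. Gini, "Provably solving the hidden subset sum problem via statistical learning," *Mathematical Cryptology*, vol. 1, no. 2, pp. 70–84.

[10] M. J. Collins, D. Kempe, J. Saia, and M. Young, "Nonnegative integral subset representations of integer sets," *Information Processing Letters*, vol. 101, 2007.

[11] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. ACM STOC*, 2004.

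[12] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała, "Tight lower bounds on graph embedding problems," *Journal of the ACM*, vol. 64, 2017.

[13] D. Marx, "Can you beat treewidth?," *Theory of Computing*, vol. 6, 2010.

[14] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[15] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *Journal of Computer and System Sciences*, vol. 63, 2001.

[16] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. ACM STOC*, 1978.
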